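# Radius, Depth and Dimension: The Exact Expressiveness Order of GNN Link Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Graph Neural Networks (GNNs) for links combine encodings of the two endpoints with a summary of the surrounding nodes. The $k_\phi$-$k_\rho$-$m$ framework of Lachi et al. describes such models by Weisfeiler-Leman (WL) dimension, depth and neighborhood radius, and its main theorem proposes three sufficient conditions for comparing them. We determine the order exactly. Our criterion is necessary and sufficient for all dimensions, depths and radii, with pairwise information given by distances or walk counts and supplied before or after message passing. When that information is supplied before, giving up $\Delta\ge1$ hops costs exactly $2\Delta$ layers for 1-WL encoders and $2+\lfloor\log_2\Delta\rfloor$ layers for higher-order ones. When it is supplied after, no depth or dimension replaces a single hop. The criterion also corrects the earlier conditions: the proposed inequality on radius plus depth is necessary but not sufficient.

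## 1 Introduction

The ability of GNNs to distinguish graphs is measured by the WL hierarchy [2, 3, 4]. Links pose a further difficulty, because different links can have automorphic endpoints [5]. Link models therefore add pairwise information. SEAL and the labeling trick write it into the input features [6, 7], whereas Neo-GNN, ELPH and NCN use it when they aggregate nodes near the link [8, 9, 10].

Lachi et al. [1] placed these designs in one framework. Their main result, Theorem 3.2, states three comparison rules:

1. Models without neighborhood aggregation lie below those with it, whatever the endpoint encoders.
2. Models with 1-WL neighborhood encoders are ordered by the sum $m+l$ of radius and depth.
3. At equal radius, models are ordered by the dimension of the neighborhood encoder.

The framework has since been applied to Transformers [11], and other work studies links through edge orbits [12], two-dimensional WL tests [13] and homomorphism counts [14]. The results closest to ours concern graphs and nodes. Zhang et al. [15] show that node marking simulates distance encoding when depth is unrestricted, and Soeteman and ten Cate [16] prove a strict radius hierarchy for subgraph GNNs. To our knowledge, the exact order of link models of given depth and radius was not known.

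This paper makes three contributions. **First**, we give a *necessary and sufficient condition* for one model to be more expressive than another (Theorem 3.3). **Second**, we construct a *family of hard links* that supplies the separations. It adapts the graphs of Cai, Fürer and Immerman [17] so that distances and walk counts reveal a controlled amount of information. **Third**, we derive the *exact price of radius in layers* and identify when each of the three earlier rules is valid.

## 2 Preliminaries

**Definition 2.1** (*graph, link*). Graphs are finite, simple and undirected. They carry node features, which isomorphisms must preserve. We write $\mathbf A$ for the adjacency matrix and $d$ for distance. A **link** is any ordered pair $(u,v)$ of nodes, and $B_m$ is the set of nodes within distance $m$ of $u$ or $v$.

**Definition 2.2** (*encoder*). The **encoder** $(k,l)$ assigns to a node $i$ its color $c^k_l(i)$ after $l\ge0$ rounds of $k$-WL. For $k=1$ this is color refinement. For $k\ge2$ it is the color of $(i,\dots,i)$ under folklore $k$-WL.

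For $k\ge2$, two nodes have the same color exactly when they satisfy the same counting-logic formulas with $k+1$ variables and quantifier rank $l$. Equivalently, Duplicator wins the $l$-round bijective $(k+1)$-pebble game started on them [17, 18]. Since $l$ rounds use at most $l+1$ pebbles, we always take $k\le\max(l,1)$ in a model's encoders.

**Definition 2.3** (*more expressive*). We write $M_1\le M_2$ if, in every graph, any two links distinguished by $M_1$ are also distinguished by $M_2$.

The definition in [1] considers only links that are non-automorphic as unordered pairs. All our separating examples have this property, so the results hold under either convention.

## 3 The Expressiveness Order of MP-based Link Models

### 3.1 Models of the framework

A message-passing (MP) link model in the framework of [1] consists of functions

$$\mathrm{COMB}\Big(g\big(\phi(u),\phi(v)\big),\ \mathrm{AGG}\{\!\{\psi(\rho(i,h(u,v,\mathbf X^0)),u,v): i\in B_m\}\!\}\Big).$$

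Here $\phi$ and $\rho$ are encoders, $h$ modifies the feature matrix $\mathbf X^0$, and $\psi$ weights the node representations. Both $h$ and $\psi$ may use pairwise information. A comparison theorem has to specify this information, since otherwise it could encode the orbit of the link. We use the two kinds that occur in the methods reviewed in [1].

**Definition 3.1** (*descriptor*). For $m\ge1$, the **distance descriptor** of a node $i$ is
$$\big(\min(d(i,u),m+1),\ \min(d(i,v),m+1)\big).$$
Its **walk descriptor** is $(\mathbf A^j_{iu},\mathbf A^j_{iv})_{0\le j\le m}$. We write $\pi(i)$ for the one in use.

The walk descriptor determines the distance descriptor. Each determines its versions of smaller radius, as well as membership in $B_m$.

**Definition 3.2** (*model*). A **model** has an endpoint encoder $(\kappa,\lambda)$ and a radius $m\ge0$. If $m\ge1$, it also has a neighborhood encoder $(k,l)$, a descriptor, and one of two modes.

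- A **late** model has the pool $\{\!\{(\pi(i),c^k_l(i)):i\in B_m\}\!\}$.
- An **early** model has the pool $\{\!\{\hat c^k_l(i):i\in B_m\}\!\}$. The colors $\hat c$ are computed in the graph $\hat G$ obtained by appending $\pi$ to the features.

The model distinguishes two links if they differ in $c^\kappa_\lambda(u)$, in $c^\kappa_\lambda(v)$, or in the pool. For $m=0$ there is no pool. For $l=0$ the modes coincide, and we call the model late.

In the notation of [1], $\kappa=k_\phi$ and $k=k_\rho$. Late models give the descriptor to $\psi$, and early models give it to $h$. Every corresponding network factors through the data of Definition 3.2. Conversely, on any fixed graph some network reproduces the WL colors [2, 3, 4], and sum aggregation with indicator weights recovers every multiplicity in the pool. The definition therefore captures the distinguishing power of these networks exactly.

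**Table 1.** Models associated with existing methods, all with $k=1$. The first three contain the respective methods as presented in [1], with exact counts. The last is the whole-graph analogue of SEAL's labeling.

| Model | Mode | Descriptor | Radius | Layers of $\rho$ |
|---|---|---|---|---|
| $\mathsf{NCN}(L)$ | late | distances | $1$ | $L$ |
| $\mathsf{ELPH}(\mu)$ | late | distances | $\mu$ | $0$ |
| $\mathsf{Neo}(\mu)$ | late | walks | $\mu$ | $1$ |
| $\mathsf{Lab}(m,l)$ | early | distances | $m$ | $l\ge1$ |

### 3.2 A complete comparison criterion

Subscripts $1$ and $2$ refer to the models $M_1$ and $M_2$. For $m_1,m_2\ge1$, put

$$\Delta=\max(m_1-m_2,0),\qquad 
\Gamma=\begin{cases}m_1-1&\text{if $M_1$ uses walks and $M_2$ uses distances,}\\ \Delta&\text{otherwise,}\end{cases}$$

$$(a,b)=\begin{cases}(\Gamma,\ \Delta)&\text{if }k_2=1,\\ \big(\lceil\log_2(\Gamma+1)\rceil,\ \min(\Delta,1)\big)&\text{if }k_2\ge2.\end{cases}$$

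Note that $\Gamma\ge\Delta$.

**Theorem 3.3.** *For any two models, $M_1\le M_2$ if and only if both (N) and (E) hold.*

**(N)** *Either $m_1=0$, or $m_1,m_2\ge1$, $k_1\le k_2$ and one of the following holds:*

- **(N1)** *both models are late, $\Gamma=0$ and $l_1\le l_2$;*
- **(N2)** *$M_1$ is late, $M_2$ is early and $\max(l_1,a)+b\le l_2$;*
- **(N3)** *both models are early and $l_1+a+b\le l_2$.*

**(E)** *One of the following holds:*

- **(E1)** *$\kappa_1\le\kappa_2$ and $\lambda_1\le\lambda_2$;*
- **(E2)** *$m_2\ge1$, $\kappa_1\le k_2$ and $\lambda_1\le l_2+\mathbb 1[\kappa_1=1]$;*
- **(E3)** *$M_2$ is early, $\min(\kappa_1,\lambda_1-1)\le k_2$, and either $\lambda_1\le l_2$, or $\lambda_1=l_2+1$ and $m_2\ge R$. Here $R=2$ if $\kappa_2\ge\lambda_1-1$ and $\lambda_2\ge\lambda_1$, and $R=2^{\lambda_1-1}$ otherwise.*

*If (N) fails, the two separating links can be chosen with automorphic endpoints.*

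The proof is in Appendix A. Condition (N) says when $M_2$ recovers the pool of $M_1$. An early model needs $a$ layers to compute the missing descriptors and $b$ layers to bring the results back into its own ball. If $M_1$ is late, its $l_1$ layers can run alongside the first stage. If $M_1$ is early, they must wait for that stage to finish. The theorem shows that this schedule is always optimal.

Condition (E) says when $M_2$ recovers the endpoint colors of $M_1$. The case $R=2$ reflects an interaction between the two branches of $M_2$. For example, the endpoint encoder $(3,3)$ is simulated by the endpoint encoder $(2,3)$ together with an early $(2,2)$ pool of radius 2, although neither suffices alone.

For existing methods we obtain the following hierarchy.

**Theorem 3.4.** *Give the models of Table 1 a common endpoint encoder. Then:*

1. *for $\mu\ge2$ and every $L$, neither $\mathsf{ELPH}(\mu)$ nor $\mathsf{Neo}(\mu)$ lies below $\mathsf{NCN}(L)$;*
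2. *$\mathsf{ELPH}(\mu)\le\mathsf{Neo}(\mu')$ if and only if $\mu\le\mu'$;*
3. *$\mathsf{NCN}(L)\le\mathsf{Lab}(m,l)$ if and only if $l\ge L$;*
4. *$\mathsf{ELPH}(\mu)\le\mathsf{Lab}(m,l)$ if and only if $l\ge2(\mu-m)$;*
5. *$\mathsf{Neo}(\mu)\le\mathsf{Lab}(m,l)$ if and only if $l\ge\max(1,\mu-1)+\max(\mu-m,0)$.*

## 4 A Synthetic Family of Hard Links

We start from the parity construction of [17], in the form used by Roberson [19], and vary how each gadget exposes its parity. We say *vertex* for the base graph and *node* for the graph built from it.

**Definition 4.1** (*parity pair*). Let $H$ be a graph with two non-adjacent **roots** $p,q$ such that $H^-=H-\{p,q\}$ is connected. Each other vertex is declared **open**, **tight** or **blurred**.

The graph $Y$ has nodes $(z,S)$, where $z$ is a vertex and $S$ assigns a bit to each edge at $z$. Call $S$ **good** if it has even weight. The nodes over $z$ form the **fibre** of $z$:

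| Kind of $z$ | Nodes over $z$ | Feature |
|---|---|---|
| root | all $S$ | $z$ |
| open | all $S$ | $z$ and whether $S$ is good |
| tight | good $S$ only | $z$ |
| blurred | all $S$, with good ones duplicated | $z$ |

Nodes $(z,S)$ and $(z',S')$ are adjacent when $zz'$ is an edge on which $S$ and $S'$ agree.

For a non-root $x$, define $Y_x$ in the same way, except that good means odd over $x$. Set $Y_p=Y_q=Y$. Each of these graphs has the link $((p,0),(q,0))$. The **parity pair** consists of the two such links $(u,v)$ and $(u',v')$ in $G=Y\sqcup Y_x$, for a non-root $x$.

Flipping the bit of an edge $xy$ in both its fibres is an isomorphism $Y_x\to Y_y$. Composing flips gives the following fact.

> **(F)** A path from $x$ to $y$ in $H$ yields a fibre-preserving isomorphism $Y_x\to Y_y$ that fixes every node not over the path.

Paths in $H^-$ fix the link and hence preserve descriptors. In particular, the parity pair does not depend on $x$.

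**Definition 4.2** (*safe vertex*). A non-root $x$ is **safe** if every node outside its fibre has the same $M_2$-descriptor in $Y$ and $Y_x$.

Three kinds of vertices are safe:

- Open vertices are safe, because only features change.
- Vertices at distance at least $m_2$ from both roots are safe, because the relevant walks avoid their fibres.
- Blurred vertices are safe if $M_2$ uses distances, because duplicating a node does not affect distances between other nodes.

Write $\mathrm{tw}$ for treewidth and $\mathrm{td}$ for treedepth. Let $Z$ be the set of vertices within distance $m_2$ of a root.

**Lemma 4.3.** *A parity pair has the following properties.*

1. *If both roots have neighbors, then $u,u'$ are automorphic in $G$, and so are $v,v'$.*
2. *Suppose $q$ is isolated, and $\mathrm{tw}(H)>k$ or $\mathrm{td}(H^-)>l$. Then every node over a root has the same color $c^k_l$ as its copy in the other part of $G$.*
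3. *The two pools of $M_2$ agree, in either mode, under each of these conditions:*
   - *(a) the safe vertices induce a graph of treewidth greater than $k_2$;*
   - *(b) for every $z\in Z$, the safe vertices other than $z$ induce a graph of treedepth greater than $l_2$;*
   - *(c) $k_2=1$, and every non-root $z\in Z$ has a safe vertex at distance greater than $l_2$ in $H^-$.*
4. *Let $M_2$ be late. Its pools agree if for every $z\in Z$ there is a safe $x\ne z$ such that either some path from $x$ to a root avoids $z$, or $z$ is a root whose nodes have the same colors $c^{k_2}_{l_2}$ as their copies.*

The proof is in Appendix A.3.

## 5 Can Depth Replace Radius?

Consider two models of positive radius with the same descriptor type, the same endpoint encoder and $k_1=k_2=1$. Theorem 3.3 specializes to Table 2.

**Table 2.** The exact order for 1-WL neighborhood encoders.

| $M_1$ | $M_2$ | $M_1\le M_2$ if and only if |
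|---|---|---|
| late | late | $l_1\le l_2$ and $m_1\le m_2$ |
| late | early | $l_1\le l_2$, $\ m_1+l_1\le m_2+l_2$ and $2m_1\le2m_2+l_2$ |
| early | early | $l_1\le l_2$ and $2m_1+l_1\le2m_2+l_2$ |
| early | late | never |

Depth thus replaces radius only in early models. Between two of them the price is two layers per hop. For $k_2\ge2$, the price of $\Delta\ge1$ hops falls to $a+b=2+\lfloor\log_2\Delta\rfloor$.

We can now assess the three rules of [1].

1. The first rule is valid exactly under (E), so it does depend on the endpoint encoders.
2. In every row of Table 2, $M_1\le M_2$ implies $m_1+l_1\le m_2+l_2$. The second rule asserts the converse, which fails in every row.
3. With equal radius, mode, descriptor and endpoint encoder, the third rule is valid exactly when also $l_1\le l_2$. Every increase in $k$ or $l$ is then strict.

A small example shows that the second point affects the published architectures themselves. In a 12-cycle with constant features, take one link at distance 4 and one at distance 5. All nodes are automorphic and neither link has a common neighbor, so NCN confuses them at every depth. Only the first link has a node within two hops of both endpoints, so two-hop ELPH and Neo-GNN separate them. Hence items 2 and 4 of Theorem 3.3 in [1] do not hold as stated.

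## 6 Conclusion

We determined the expressiveness order of the $k_\phi$-$k_\rho$-$m$ framework for distance and walk descriptors, at all dimensions, depths and radii. Whether radius can be exchanged for depth is decided by the stage at which pairwise information enters the model.

**Limitations and Future Work.** As in the framework's formula, encoders run on the whole graph. Implementations that restrict message passing to an extracted subgraph, including the original SEAL, need a separate analysis. A particular architecture can also be weaker than the model containing it. Finally, most of our separations use node features, and we have not classified the order on featureless graphs.

## A Proofs

### A.1 Pebble games

In a round of the bijective game, Spoiler picks up a pair of pebbles, Duplicator chooses a bijection $\beta$ between the node sets, and Spoiler places the pair on some $z$ and $\beta(z)$. Duplicator must keep the pebbled map a partial isomorphism.

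Write $\bar x\equiv^k_r\bar x'$ if she survives $r$ rounds with $k+1$ pairs, starting from these tuples. The relation passes to subtuples and to smaller $k$ and $r$. On single nodes it implies equal colors $c^k_r$, also for $k=1$. We use two facts.

- **(G1)** For $|\bar x|\le k$, we have $\bar x\equiv^k_{r+1}\bar x'$ if and only if some bijection $\beta$ satisfies $\bar xz\equiv^k_r\bar x'\beta(z)$ for all $z$.
- **(G2)** For $k\ge2$, $xy\equiv^k_rx'y'$ implies $\mathbf A^s_{xy}=\mathbf A^s_{x'y'}$ for all $s\le2^r$.

The first restates the rules. The second follows by induction, summing over the midpoint of a walk with (G1).

The next lemma is a standard kind of locality statement (compare [23]). We prove it because the exact radius matters.

**Lemma A.1.** *Let $k\ge2$, and let all tuples lie in one graph, with $|\bar x\bar y|\le k+1$. If $\bar x\equiv^k_r\bar x'$, $\bar y\equiv^k_r\bar y'$ and $d(\bar x,\bar y),d(\bar x',\bar y')>2^r$, then $\bar x\bar y\equiv^k_r\bar x'\bar y'$.*

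*Proof.* We use induction on $r$. For $r=0$ there are no equalities or edges between the tuples.

Let $r\ge1$. Once Spoiler has picked up a pair, we may assume that $|\bar x\bar y|\le k$ and that both tuples are nonempty. Let $U,W,U',W'$ be the balls of radius $2^{r-1}$ around $\bar x,\bar y,\bar x',\bar y'$. Then $U\cap W=U'\cap W'=\emptyset$.

By (G2), the bijection that (G1) provides for $\bar x$ maps $U$ onto $U'$, and the one for $\bar y$ maps $W$ onto $W'$. Both preserve the $\equiv^k_{r-1}$-classes of single nodes. Their restrictions therefore extend to a class-preserving permutation of the graph, which Duplicator plays.

If Spoiler chooses $z\in U$, apply induction to $\bar xz$ and $\bar y$. The case $z\in W$ is symmetric. Otherwise, apply induction first to $\bar x$ and $\bar y$, and then to $\bar x\bar y$ and $z$. ∎

### A.2 Proof of Theorem 3.3: sufficiency

When $M_2$ is early, write $\hat c_t$ for its colors after $t$ rounds.

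**Lemma A.2.** *Let $M_2$ be early and $m_1\ge1$.*

1. *The color $\hat c_a(i)$ determines the $M_1$-descriptor of $i$.*
2. *For $t\ge a$, the multiset of $\hat c_{t+b}$ on $B_{m_2}$ determines the multiset of $\hat c_t$ on $B_{m_1}$.*

*Proof.* (1) For each $s\le\Gamma$, the color $\hat c_a(i)$ determines how many walks of length $s$ lead from $i$ to nodes with any given $M_2$-descriptor. For $k_2=1$ this is an induction on $s$. For $k_2\ge2$, $r$ rounds handle all $s<2^r$. Indeed, a length below $2^{r+1}$ splits as $s_1+s_2$ with $s_1\le2^r$ and $s_2<2^r$, and we sum over the node reached after $s_1$ steps using (G1) and (G2).

Now $\mathbf A^{s+j}_{iu}=\sum_z\mathbf A^s_{iz}\mathbf A^j_{zu}$. The $M_2$-descriptor gives $\mathbf A^j_{zu}$ for $j\le1$ in all cases, and for $j\le m_2$ if it uses walks. Likewise, $d(i,u)\le s+j$ exactly when a walk of length at most $s$ leads from $i$ to some $z$ with $d(z,u)\le j$. The same holds for $v$. This covers every combination of descriptors.

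(2) By (1), $\hat c_t$ determines membership in $B_{m_1}$, which settles $\Delta=0$. If $\Delta\ge1$ and $k_2\ge2$, then by (G1) any single color $\hat c_{t+1}(i)$ determines the multiset of $\hat c_t$ on the whole graph.

Let $k_2=1$, $j>m_2$ and $s\ge j-m_2$. We claim that the multiset of $\hat c_{s+1}$ on $B_{j-1}$ determines that of $\hat c_s$ on $B_j$. As in (1), $\hat c_{s-1}$ determines membership in $B_{j-1}$. So a round-$s$ color $\gamma$ determines whether its nodes lie in $B_j\setminus B_{j-1}$ and, if they do, their number $n_\gamma\ge1$ of neighbors in $B_{j-1}$. The given multiset determines the number of edges from $B_{j-1}$ to nodes of color $\gamma$. Dividing by $n_\gamma$ counts these nodes and proves the claim.

Apply the claim for $j=m_2+1,\dots,m_1$ with $s=t+\Delta-1,\dots,t$. This is allowed because $t\ge\Delta$. ∎

Now let $(u,v)$ and $(u',v')$ be links of $G$ that $M_2$ does not distinguish.

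**Condition (N) gives equal $M_1$-pools.** Case (N1) is immediate. For (N2), apply Lemma A.2 with $t=\max(l_1,a)$. The color $\hat c_t(i)$ determines both the $M_1$-descriptor of $i$ and $c^{k_1}_{l_1}(i)$. For (N3), take $t=a+l_1$. The first $a$ rounds determine the input labels of $M_1$, and the next $l_1$ rounds determine its colors.

**Condition (E) gives equal endpoint colors.** We treat $u$, since $v$ is symmetric. Case (E1) is immediate. In case (E2), the descriptors identify the pool entries of $u$ and of its neighbors. These entries determine $c^{\kappa_1}_{l_2}(u)$ and $c^1_{l_2+1}(u)$.

In case (E3) we may assume $\kappa:=\kappa_1\ge2$, since otherwise (E2) holds. Put $r=\lambda_1-1\ge1$, and let $\hat G,\hat G'$ be the labeled graphs of the two links. We first show that

$$\hat c_r(x)\text{ in }\hat G\ =\ \hat c_r(x')\text{ in }\hat G'\quad\Longrightarrow\quad ux\equiv^\kappa_ru'x'\text{ in }G.\tag{1}$$

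The hypothesis gives $x\equiv^{k_2}_rx'$ between $\hat G$ and $\hat G'$. For $k_2\ge2$ this is the game characterization. For $k_2=1$ we have $r=1$. Equal pools in the same graph $G$ imply that $\hat G$ and $\hat G'$ have the same multiset of input labels, so Duplicator can match non-neighbors as well as neighbors.

Since $k_2\ge\min(\kappa,r)$ and $r$ rounds use at most $r+1$ pebbles, also $x\equiv^\kappa_rx'$. The labels record equality and adjacency with $u$ and $u'$, and these two nodes have equal features. Duplicator can therefore ignore a pebble pair on $u,u'$ until it is picked up. This proves (1).

By (G1), it remains to find a permutation $\beta$ with $ux\equiv^\kappa_ru'\beta(x)$ for all $x$.

*Case 1: $l_2>r$ and $k_2\ge2$.* The nodes $u,u'$ have equal colors $\hat c_{r+1}$. So (G1) gives a bijection preserving $\hat c_r$, and (1) applies.

*Case 2: $m_2\ge2^r$, or $l_2>r$ and $k_2=1$.* There is a bijection preserving $\hat c_r$ between balls of some radius at least $2^r$ around the two links. In the first situation it comes from the pools. In the second, $r=1$, and it comes from the claim in Lemma A.2 with $j=m_2+1$ and $s=1$.

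This bijection sends $u$ to $u'$. By (1) it preserves the $\equiv^\kappa_r$-classes of nodes of $G$, so it extends to a class-preserving permutation. Use (1) inside the ball and Lemma A.1 outside it.

*Case 3: the remaining case.* Here $R=2\le m_2<2^r$. Hence $r\ge2$, and the endpoint encoder of $M_2$ gives $u\equiv^r_{r+1}u'$. On nodes within distance 2 of $u$, define $\beta$ from the pools and use (1). On the other nodes, use the bijection from (G1), which respects this division by (G2).

Take such a node $x$ and let $x'=\beta(x)$. Duplicator follows her $(r+1)$-pebble strategy for $r-1$ rounds, pretending that no placed pebble is ever removed. She reaches a position $ux\bar y\equiv^r_1u'x'\bar y'$. By (G1), the numbers of nodes of each atomic type over $u\bar y$ agree on the two sides, and so do those over $x\bar y$.

Because $d(u,x)>2$, no node is equal or adjacent to both $u$ and $x$, and likewise for $u',x'$. The counts above therefore determine the count of each atomic type over $ux\bar y$ that is equal or adjacent to $u$ or to $x$. The remaining counts follow by subtraction. So Duplicator survives the last round as well. ∎

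### A.3 Proof of Lemma 4.3

Item 1 follows from (F). A path from $x$ to $q$ that avoids $p$ gives an isomorphism $Y_x\to Y$ fixing $(p,0)$, and symmetrically for the other root.

Item 4 is similar. For each $z\in Z$, use the given $x$ and match the two fibres of $z$ by the identity. Safety gives equal descriptors. Equal colors follow from (F) or from the hypothesis on roots.

**Items 2, 3(a) and 3(b).** We use the known transfer from cops-and-robber games to pebble games [20, 21], keeping track of descriptors. In each round one of $k+1$ cops is lifted and announces a destination. The robber then moves along a cop-free path, and the cop lands.

On a graph of treewidth greater than $k$, the robber escapes forever [22]. On a cop-free graph of treedepth greater than $l$, he escapes for $l$ rounds. To do so he always enters a remaining component of largest treedepth, which drops by at most one per round.

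Place the cops on the vertices below the pebbles. With the robber at $x$, Duplicator maintains the following invariant: up to a fibre-preserving isomorphism of the second graph, the game is on $Y$ and $Y_x$, paired pebbles occupy identical nodes, and no pebble lies over $x$.

She builds her bijection one fibre at a time. For the fibre of $z$, she takes the robber's reply $y\ne z$ to the announcement $z$. She applies (F) along his path, which fixes all pebbled nodes, and uses the identity on that fibre between $Y$ and $Y_y$. This preserves the invariant. She does not lose, because $Y$ and $Y_y$ coincide outside the fibre of $y$. If the robber stays on safe vertices, all these maps preserve descriptors, so she also wins on the labeled graphs.

On $G$, she exchanges the two parts and runs two independent copies of this strategy. In the labeled game, all descriptors are blank in the copy that does not contain the links.

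For item 2, start with a cop on $p$. The two nodes over $q$ are isolated and hence automorphic. For 3(a) and 3(b), start with a cop on each $z\in Z$ in turn. This matches the two fibres of $z$ while preserving the labeled colors. Every pooled node lies over $Z$, so the early pools agree. They determine the late pools.

**Item 3(c).** We prove the following by induction on $t\le l_2$. If $x$ is safe, and $z$ is a root or satisfies $d_{H^-}(z,x)>t$, then each node over $z$ has the same color $\hat c_t$ in $Y$ and $Y_x$.

For $t=0$ this is safety. For a non-root $z$, the step follows by applying the hypothesis to $z$ and its neighbors.

Let $w$ be a node over a root, and let $y$ be a neighbor of that root. Since $y\in Z$, there is a safe $x'$ with $d_{H^-}(y,x')>l_2$. The isomorphism $Y_x\to Y_{x'}$ along a path in $H^-$ fixes $w$ and preserves fibres and labels. Hence the neighbors of $w$ over $y$ have the same multiset of previous-round colors in $Y_x$ and $Y_{x'}$. By induction, this is also their multiset in $Y$. This completes the step.

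Choosing a suitable $x$ for each $z\in Z$ now matches the pools fibre by fibre. ∎

### A.4 Proof of Theorem 3.3: necessity

A **section** picks one node over every vertex of $H$, subject to three requirements: the nodes over the roots form the link, all other picked nodes are good, and picked nodes are adjacent along every edge of $H$.

The all-zero assignments form a section of $Y$. For a non-root $x$, the graph $Y_x$ has no section. Exactly one picked assignment would have odd weight, whereas the total weight counts each edge bit twice. So $M_1$ distinguishes the parity pair whenever it can detect a section. The links are then non-automorphic even as unordered pairs, because features distinguish $p$ from $q$.

We use two standard facts about treedepth. A path on $n$ vertices has treedepth $\lceil\log_2(n+1)\rceil$. A connected graph containing two disjoint subgraphs of treedepth at least $s$ has treedepth at least $s+1$. In particular, the complete binary tree $T_n$ of height $n$ has treedepth at least $n+1$. We call its top vertex $o$.

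#### When (N) fails

Here $m_1\ge1$.

**$M_1$ early and $M_2$ late.** Take the Shrikhande graph with constant features. It is the Cayley graph of $\mathbb Z_4^2$ with generators $\pm(1,0),\pm(0,1),\pm(1,1)$. It is vertex-transitive, so unlabeled colors are constant. It is strongly regular, so all pairs of distinct non-adjacent nodes have the same multiset of walk descriptors. Thus $M_2$ does not distinguish such pairs.

The common neighbors of $(0,0)$ and $(2,0)$ are $(1,0)$ and $(3,0)$, which are non-adjacent. Those of $(0,0)$ and $(2,1)$ are $(1,0)$ and $(1,1)$, which are adjacent. One early round detects this difference.

**Construction for the other cases.** Take a connected *core* of open vertices with a top vertex $o$. It is either $T_n$ with $n\le l_1$, or a clique on $k_1+1$ vertices when $k_1\ge2$. The *anchors* are all core vertices if $M_1$ is early, and only $o$ if $M_1$ is late.

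Join each anchor to each root by internally disjoint paths of length $m_1$, called *threads*. Call the comparison *mixed* if $M_1$ uses walks, $M_2$ uses distances and $m_1\ge2$.

- In the mixed case, use two threads per anchor and root, with blurred interiors.
- Otherwise, use one thread per anchor and root, with tight interior.

The $M_1$-descriptor of a node $(z,S)$ over an anchor tells whether $S$ vanishes on all its threads. To see this, note that the only walks in $H$ of length at most $m_1$ from $z$ to a root are the threads of $z$. A tight thread copies its bit, so it leads to the link's endpoint exactly when that bit is 0. A blurred thread has transfer matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)^{m_1-1}$. It contributes $(3^{m_1-1}+1)/2$ walks if the bit is 0, and one fewer otherwise.

A section exists exactly when the core has a copy of good nodes whose anchors vanish on their threads. The encoder $(k_1,l_1)$ detects this at the node over $o$, which lies in $B_{m_1}$. A tree core takes $n$ rounds of color refinement, and a clique core takes $k_1\le l_1$ existential quantifiers. For late $M_1$, only the descriptor of the pooled node itself is needed. So $M_1$ distinguishes the parity pair.

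The endpoints are automorphic by Lemma 4.3(1), which settles $m_2=0$. For $m_2\ge1$, it remains to choose the core so that the pools of $M_2$ agree. Note that on every thread, the $\Gamma$ interior vertices nearest the anchor are safe.

**Too small a dimension.** If $k_1>k_2$, use the clique core and Lemma 4.3(3a).

**Both models late and $\Gamma\ge1$.** Use $T_0$ and Lemma 4.3(4). For $z\ne o$, take $x=o$ and a thread avoiding $z$. If $o\in Z$, then $\Delta=0$, so the comparison is mixed. Any interior thread vertex then serves as $x$ for $z=o$.

**Too few layers.** Every remaining failure of (N) has one of two forms.

- **(α)** $l_2<n+a+b$, where $n=l_1$ if $M_1$ is early and $n=0$ if it is late. Use $T_n$, all of whose vertices are anchors.
- **(β)** $M_1$ is late and $l_2<l_1+b$. Use $T_n$ with $n=l_1$.

Suppose $k_2=1$. The graph $H^-$ is a tree, and every non-root $z\in Z$ is at distance at least $\Delta$ from the core. Every vertex of $T_n$ has a vertex of $T_n$ at distance at least $n$. So $z$ has a safe vertex at distance at least $\Delta+n$ in $H^-$. In case (α), continuing along a thread that does not contain $z$ in its interior raises this to $\Delta+n+\Gamma$. In both cases Lemma 4.3(3c) applies.

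Suppose $k_2\ge2$, and fix $z\in Z$. We verify Lemma 4.3(3b).

In case (β), the core has treedepth at least $l_1+1$. Deleting $z$ loses at most one. If $b=1$, then $z$ is outside the core and nothing is lost. So treedepth at least $l_1+b>l_2$ remains.

In case (α), each leaf of the core is the center of a path of $2\Gamma+1$ safe vertices along its threads. This path has treedepth $a+1$. Each level of the core adds one, so the safe vertices have treedepth at least $n+a+1$. If $b=0$, deleting $z$ leaves treedepth at least $n+a>l_2$.

If $b=1$, then $z$ is outside the core, and each leaf still lies on a safe thread path of treedepth $a+1$ that avoids $z$:

- In the mixed case, at least two of its four threads have intact interiors.
- Otherwise, $z$ can meet the path only at an end. The remaining $2\Gamma$ vertices have treedepth $\lceil\log_2(2\Gamma+1)\rceil=a+1$, because $\Gamma\ge1$.

So treedepth at least $n+a+1>l_2$ remains.

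#### When (E) fails

Write $(\kappa,\lambda)=(\kappa_1,\lambda_1)$. Since (E1) fails, $\lambda\ge1$.

Let $q$ be isolated and let all non-roots be open. Build $H$ from three pieces that share only the vertex $o$. The first is the tree $T_{\lambda-1}$. The second is a clique $Q$ on $\min(\kappa+1,\lambda)$ vertices. The third connects $p$ to $o$ in one of three ways:

- **(I)** a clique on $\kappa+1$ vertices containing $p$ and $o$;
- **(II)** for $\kappa\ge2$, the same clique with the edge $po$ subdivided once;
- **(III)** for $\kappa\ge2$, a path of length $2^{\lambda-1}$.

Then $\mathrm{td}(H^-)\ge\lambda$ and $\mathrm{tw}(Q)=\min(\kappa,\lambda-1)$. With (I) or (II), also $\mathrm{tw}(H)\ge\kappa$.

The color $c^\kappa_\lambda(u)$ detects a section. For $\kappa=1$, this holds because $H-q$ is a tree of height $\lambda$ rooted at $p$. For $\kappa\ge2$, quantify the node over $o$ and then verify each piece separately, using $\kappa+1$ variables and rank at most $\lambda-1$. The tree needs two variables. Each clique, subdivided or not, is checked directly. The path is checked by repeated halving with three variables.

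It remains to choose the connection so that $M_2$ fails.

**Case 1: $M_2$ is early, $k_2\ge\min(\kappa,\lambda-1)$ and $l_2\ge\lambda-1$.** Since (E2) and (E3) fail, we have $\kappa\ge2$, $l_2=\lambda-1$ and $m_2<R$.

- If $\kappa_2\ge\lambda-1$ and $\lambda_2\ge\lambda$, use (II). Failure of (E1) gives $\kappa_2<\kappa\le\mathrm{tw}(H)$.
- Otherwise, use (III). Either $\lambda_2<\lambda$, or failure of (E1) gives $\kappa_2<\min(\kappa,\lambda-1)=\mathrm{tw}(Q)$.

In both situations, Lemma 4.3(2) gives equal endpoint colors. Moreover $d_H(p,o)=R>m_2$, so the tree avoids $Z$. Its treedepth exceeds $l_2$, and Lemma 4.3(3b) gives equal pools.

**Case 2: all other $M_2$.** Use (I). Since (E1) fails, Lemma 4.3(2) gives equal endpoint colors, which settles $m_2=0$. For $m_2\ge1$, the pools agree as follows.

- If $l_2\le\lambda-2$, apply Lemma 4.3(3b).
- If $M_2$ is early and $l_2\ge\lambda-1$, then $k_2<\mathrm{tw}(Q)$, so Lemma 4.3(3a) applies.
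- If $M_2$ is late and $l_2\ge\lambda-1$, failure of (E2) gives $\kappa\ge2$, and also $k_2<\kappa$ or $l_2<\lambda$. Apply Lemma 4.3(4). Its hypothesis at the roots is supplied by Lemma 4.3(2). For a non-root $z$, take as $x$ a neighbor of $p$ other than $z$, which exists because $\kappa\ge2$.

This completes the proof of Theorem 3.3. ∎

### A.5 Proof of Theorem 3.4

Condition (E1) holds by assumption, so only (N) matters. Items 1 and 2 follow from (N1). For items 3 to 5, put $\Delta=\max(\mu-m,0)$ and apply (N2) with $(l_1,a,b)$ equal to $(L,0,0)$, $(0,\Delta,\Delta)$ and $(1,\mu-1,\Delta)$, respectively. ∎
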